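# The Price of Fixing a Private Summary in Advance: Optimal Additive Mechanisms for Indirect Inference in Location–Scale Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Chang and Awan (2025) showed that their adaptive indirect estimator attains the smallest asymptotic covariance $\Lambda$ among smooth consistent estimators based on a given differentially private summary. They left open which mechanism makes $\Lambda$ smallest. We study a minimax form of this question for mechanisms that are fixed in advance and release $p$ averages with additive noise, at privacy parameter $c/\sqrt n$.

For $N(m,\sigma^2)$ data with $|m|\le K$ and $1\le\sigma\le K$, and for $p\ge8$, the best worst-case value of $\operatorname{tr}\Lambda/\sigma^2$ is of order $1+\log K/\kappa$. Here $\kappa=p\log(1+c^2/p)$ under Gaussian differential privacy, and $\kappa=\min\{c^2,p\log(1+c/p)\}$ under pure differential privacy. Over-identification is essential: with $p=2$ the value is $1+K^4/c^2$ up to logarithmic factors.

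Under Gaussian differential privacy we also find the exact optimum as $K\to\infty$ with $p/\log K\to\infty$. This result covers every location–scale family with a positive density, finite Fisher information and a finite logarithmic moment. The same sinusoids, with log-uniform frequencies, attain the optimum in all of these families.

## 1 Introduction

An analyst who receives a differentially private (DP) summary often had no part in choosing it. Wang, Chang and Awan (2025), henceforth WCA, developed a general method for this situation. Their adaptive indirect (ADI) estimator removes the bias of the mechanism by simulation, and no consistent, continuously differentiable function of the summary has a smaller asymptotic covariance. Within that class of estimators, further gains must come from the mechanism. In their Section 3.3, WCA pose the problem of finding the mechanism that minimizes this covariance, $\Lambda$.

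The difficulty is that $\Lambda$ depends on the unknown parameter. A clamp that suits one location and scale is poor at another, and a mechanism chosen in advance must serve them all. We therefore minimize the worst case of $\Lambda$, measured in units of the true scale.

We work in the location–scale normal model, which is the first example of WCA. We allow any bounded statistics to be averaged and any noise distribution with finite covariance to be added. The answer is governed by a channel capacity, which the mechanism has to share among all the scales that might occur.

### 1.1 Our contributions

All results concern additive mechanisms (Definition 1) with privacy parameter $c/\sqrt n$. The location satisfies $|m|\le K$ and the scale lies in $[1,K]$.

- In the normal model, we bound $\Lambda$ below by the Shannon capacity of the mechanism applied to a single record (Theorem 2).
- We match this bound up to an absolute constant for all $p\ge8$, $c>0$ and $K\ge2$, under both privacy notions used by WCA (Theorem 3). For fixed $c$, the worst-case variance grows like $\log K$. For the clamped mean and variance with clamp $[-K,K]$, it grows at least like $K^4$.
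- In the normal model, we show that no additive summary with two coordinates improves on $K^4$ by more than logarithmic factors (Theorem 4).
- Under Gaussian DP, we find the exact optimal covariance as $K\to\infty$ for location–scale families satisfying condition (F) below (Theorem 5).
- We extend the Gaussian DP lower bounds to all regular estimators (Proposition 6).

### 1.2 Related work

Indirect inference is due to Gouriéroux, Monfort and Renault (1993). Inference from a given private summary was studied by Ferrando, Wang and Sheldon (2022), Awan and Wang (2025), WCA, and Asiaee and Pal (2026). Hardt and Talwar (2010), Awan and Slavković (2021), and Nikolov and Tang (2024) optimized the noise for a given statistic. We optimize the statistic as well. Karwa and Vadhan (2018) and Biswas et al. (2020) locate the data privately before clamping, so their mechanisms have several stages and lie outside our class.

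The closest lower bound that we know is that of Cai and Wei (2022). They showed that non-interactive distributed estimation of a normal mean needs a logarithmic factor more communication when the variance is unknown. Joseph et al. (2019) gave a one-round locally private protocol whose squared error carries a factor $\log K$. In both papers the analyst receives a separate message from each user, whereas here the analyst sees one noisy sum.

Barnes and Özgür (2021) bounded Fisher information by mutual information at a single parameter value. Theorem 2 bounds its integral over scales, by an entropy calculation in the tradition of Stam (1959) and Duncan (1970). We know of no earlier bounds showing how the best $\Lambda$ depends jointly on $K$, $p$ and $c$.

Our constructions adapt known devices. The products in Section 3.2 are matrix versions of the imaginary Riesz products of Salem and Zygmund (1947), and they resemble the twisting of Nash (1954). Empirical characteristic functions were used for efficient estimation by Feuerverger and McDunnough (1981). Noisy random Fourier features were used as private summaries by Harder, Adamczewski and Park (2021) and Chatalic et al. (2022). Theorem 5 identifies an optimal frequency distribution for such summaries.

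## 2 Background and motivation

In this section we define the mechanisms, recall the optimality result of WCA, and show what a fixed clamp costs. Throughout, $C$ denotes an absolute constant that may change from line to line.

### 2.1 Differential privacy and additive mechanisms

Two datasets are neighbors if they differ in one record. A mechanism is $\varepsilon$-DP if its output probabilities on neighbors differ by a factor of at most $e^\varepsilon$ (Dwork et al., 2006). It is $\mu$-GDP if its outputs on neighbors are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$ (Dong, Roth and Su, 2022).

**Definition 1.** An *additive mechanism* with $p$ statistics is a pair $(\psi,\zeta)$. The map $\psi:\mathbb R\to\mathbb R^p$ is bounded and measurable. The vector $\zeta$ is independent of the data, with mean zero and covariance $\Gamma\succ0$. The mechanism releases
$$s=\frac1n\sum_{i=1}^n\psi(x_i)+\frac{\zeta}{\sqrt n}.$$
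It has *GDP level* $c$ if it is $(c/\sqrt n)$-GDP for every $n$. It has *DP level* $c$ if it is $(c/\sqrt n)$-DP for every $n$.

Let $\Delta_1$ and $\Delta_2$ be the $\ell_1$ and $\ell_2$ diameters of the range of $\psi$. Independent Gaussian noise with standard deviation $\Delta_2/c$ gives GDP level $c$. Independent Laplace noise with scale $\Delta_1/c$ gives DP level $c$. Correlated noise, such as that of Hardt and Talwar (2010), is also allowed.

WCA include the scaling $c/\sqrt n$ in their theory. It is the scaling under which sampling error and privacy noise both contribute to $\Lambda$.

### 2.2 The adaptive indirect estimator

Let $x_i=m+\sigma z_i$, where the $z_i$ are i.i.d. with known density $f$, and let $\theta=(m,\sigma)$. We assume the following.

**(F)** The density $f$ is positive and locally absolutely continuous, and $\mathbb E\log(1+|z|)<\infty$. The score
$$\ell(z)=\big(-f'(z)/f(z),\ -1-zf'(z)/f(z)\big)^\top$$
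has a finite second moment.

We write $I_f=\mathbb E[\ell\ell^\top]$, which is positive definite, and $\ell_v=v^\top\ell$. For the normal model, $\ell=(z,z^2-1)^\top$.

The binding function is $b(\theta)=\mathbb E_\theta\psi(x)$. Its Jacobian $B$ satisfies $\sigma B=\mathbb E[\psi(m+\sigma z)\ell(z)^\top]$. Define
$$\Sigma(\theta)=\operatorname{Cov}_\theta\psi+\Gamma,\qquad \Lambda(\theta)=(B^\top\Sigma^{-1}B)^{-1}.$$
We treat $\Lambda$ as infinite when $B$ has rank below two. Under their assumptions, WCA prove that $\Lambda$ is the asymptotic covariance of the ADI estimator. They also prove that it is minimal among *well-behaved* estimators, meaning consistent, continuously differentiable functions of $s$.

Our lower bounds hold for all additive mechanisms. Our upper bounds are attained by *admissible* ones, by which we mean mechanisms to which this theorem of WCA applies (see Appendix A.1). In particular, their binding functions are injective.

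### 2.3 Fixed clamps and inefficient inference

For $K\ge2$, let $\Theta_K=[-K,K]\times[1,K]$. After a change of units, $K$ is the ratio of the largest plausible scale to the smallest.

WCA release the clamped mean and the clamped sample variance, with the budget split equally. Take the clamp $[-K,K]$ and total budget $c/\sqrt n$. The noise on the second statistic then has variance $32K^4/(nc^2)$. At $\theta=(0,1)$ the Jacobian is diagonal and its second diagonal entry is at most 2. Hence $\Lambda_{22}\ge8K^4/c^2$.

To measure how much of this is avoidable, define
$$V_{\rm GDP}(p,c,K)=\inf_{(\psi,\zeta)}\ \sup_{\theta\in\Theta_K}\frac{\operatorname{tr}\Lambda(\theta)}{\sigma^2}.$$
The infimum is over additive mechanisms with at most $p$ statistics and GDP level $c$. Define $V_{\rm DP}$ in the same way with DP level $c$.

## 3 Optimal mechanisms for indirect inference

We first give a lower bound and a matching construction for the normal model. We then treat summaries with two coordinates, and finally obtain exact constants for general $f$. Proofs are in Appendix A.

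### 3.1 A lower bound from channel capacity

Let $\operatorname{Cap}(\psi,\zeta)$ be the supremum, over all distributions of $x$, of the mutual information between $x$ and $\psi(x)+\zeta$, in nats.

**Theorem 2 (Capacity bound).** *In the normal model, every additive mechanism satisfies*
$$\sup_{\theta\in\Theta_K}\frac{\Lambda_{11}(\theta)}{\sigma^2}\ \ge\ \frac{2\log K}{3\operatorname{Cap}(\psi,\zeta)}.$$

Although $\Lambda$ describes large samples, $\Lambda^{-1}$ is at most the Fisher information in the release for $n=1$. The proof reveals that one record gradually, from coarse scales to fine ones. Each scale uses an amount of mutual information proportional to the efficiency at that scale.

### 3.2 Optimal rates

Define
$$\kappa_{\rm GDP}=p\log(1+c^2/p),\qquad \kappa_{\rm DP}=\min\{c^2,\ p\log(1+c/p)\}.$$

**Theorem 3 (Minimax rates).** *In the normal model, let $(V,\kappa)$ be either $(V_{\rm GDP},\kappa_{\rm GDP})$ or $(V_{\rm DP},\kappa_{\rm DP})$. For all $p\ge8$, $c>0$ and $K\ge2$,*
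$$\frac1C\Big(1+\frac{\log K}{\kappa}\Big)\ \le\ V(p,c,K)\ \le\ C\Big(1+\frac{\log K}{\kappa}\Big).$$
*The lower bound holds for every $p$. The upper bound is attained by an admissible mechanism with Gaussian or Laplace noise, respectively.*

With $p$ unrestricted, the rates are
$$1+\frac{\log K}{c^2}\quad\text{under GDP},\qquad 1+\frac{\log K}{\min(c,c^2)}\quad\text{under pure DP}.$$
A bounded loss of efficiency is therefore possible exactly when $c\gtrsim\sqrt{\log K}$ under GDP, and when $c\gtrsim\log K$ under pure DP. Dividing a pure DP budget among $\log K$ scales would give $1+\log^2K/c^2$, which is suboptimal when $c=o(\log K)$.

The construction stores many scales in the same three coordinates. Let
$$X(y)=\begin{pmatrix}0&0&\cos y\\0&0&\sin y\\-\cos y&-\sin y&0\end{pmatrix}.$$
Fix a large absolute constant $Q$. Given $N\ge1$, $h\in(0,1]$ and $\omega_1>0$, put $\omega_k=\omega_1Q^{k-1}$ and $a_k=\sqrt h\,e^{-hk/2}$. With $e_3=(0,0,1)^\top$, define
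$$\Psi(x)=\big(I+a_1X(\omega_1x)\big)\cdots\big(I+a_NX(\omega_Nx)\big)e_3.\tag{1}$$

Because $X$ is antisymmetric, the size of $\Psi$ is controlled by $\sum a_k^2$ rather than $\sum a_k$. At scale $\sigma\approx1/\omega_k$, the earlier factors are nearly constant, the $k$th factor carries the signal, and the later factors add sampling noise. The decay rate $h$ balances that noise against the privacy noise.

### 3.3 Just-identified summaries

Theorem 3 needs more statistics than parameters.

**Theorem 4 (Two statistics).** *In the normal model, under either privacy notion, for all $c>0$ and $K\ge2$,*
$$\frac1C\Big(1+\frac{K^4}{c^2\log^4K}\Big)\ \le\ V(2,c,K)\ \le\ C\Big(1+\frac{K^4}{c^2}\Big).$$
*The upper bound is attained by an admissible mechanism.*

Thus the fourth power in Section 2.3 cannot be removed by choosing a better pair of averages. WCA note that their adaptive weighting has no effect when the summary can be matched exactly. Theorems 3 and 4 show that good summaries are over-identified, which is the case their weighting addresses.

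### 3.4 Exact constants for location–scale families

Let $\mathcal H$ be the space of real mean-zero functions in $L^2(f)$. For $g\in\mathcal H$, write $\hat g(\omega)=\mathbb E[g(z)e^{i\omega z}]$. Define an operator $\mathcal A$ on $\mathcal H$ by
$$\langle g,\mathcal Ag\rangle=\frac12\int_0^\infty|\hat g(\omega)|^2\,\frac{d\omega}{\omega}.$$
Under (F) it is bounded and injective (Appendix A.5). For $\gamma>0$, define the $2\times2$ matrix $J(\gamma)$ by
$$J(\gamma)_{jk}=\big\langle\ell_j,\ \gamma\mathcal A(I+\gamma\mathcal A)^{-1}\ell_k\big\rangle.$$

**Theorem 5 (Exact optimum).** *Assume (F), let $K\to\infty$, and put $\gamma=c^2/\log K$. The following hold uniformly in $c>0$.*

1. *For every additive mechanism of GDP level $c$, with any number of statistics, and every $\Omega\succeq0$,*
$$\sup_{\theta\in\Theta_K}\frac{\operatorname{tr}(\Omega\Lambda(\theta))}{\sigma^2}\ \ge\ (1-o(1))\operatorname{tr}\big(\Omega J(\gamma)^{-1}\big).$$
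*The $o(1)$ term depends only on $f$ and $K$.*

2. *If $p_K/\log K\to\infty$, there are admissible mechanisms with Gaussian noise, GDP level $c$ and at most $p_K$ statistics such that, uniformly on $\Theta_K$,*
$$\Lambda(\theta)/\sigma^2\ \preceq\ (1+o(1))\,J(\gamma)^{-1}.$$

The mechanism in part 2 applies a wide smooth clamp. It then averages sines and cosines whose frequencies are spread uniformly on a logarithmic scale. Apart from two auxiliary statistics that ensure identifiability, it does not depend on $f$, and it does not depend on $\Omega$. One set of sinusoids therefore serves analysts with different models and different parameters of interest.

### 3.5 Beyond well-behaved estimators

When the noise is not Gaussian, an estimator that is not well-behaved might improve on $\Lambda$. This does not affect our GDP bounds. Recall that $\hat\theta_n$ is *regular* at $\theta$ if $\sqrt n(\hat\theta_n-\theta-h/\sqrt n)$ has a limit law under $\theta+h/\sqrt n$ that does not depend on $h\in\mathbb R^2$.

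**Proposition 6.** *Assume (F). For every additive mechanism of GDP level $c$ there is a second one, with Gaussian noise, the same level and no more statistics, whose matrix $\Lambda'$ has the following property. At every $\theta$, any regular estimator based on the original release has limiting covariance at least $\Lambda'(\theta)$.*

Hence the GDP lower bounds in Theorems 3–5 hold for all regular estimators.

## 4 Examples

### 4.1 Location–scale normal

Here $\hat\ell_v(\omega)=(iv_1\omega-v_2\omega^2)e^{-\omega^2/2}$, so $\langle\ell_v,\mathcal A\ell_v\rangle=\|v\|^2/4$. It follows that $J(\gamma)=\gamma I_2/4+O(\gamma^2)$.

For a fixed GDP level $c$, the optimal worst-case asymptotic variance of each of $\hat m$ and $\hat\sigma$, in units of $\sigma^2$, is therefore
$$\frac{(4+o(1))\log K}{c^2}.$$
The clamp of Section 2.3 gives at least $8K^4/c^2$ for $\hat\sigma$.

Also, $J(\gamma)\prec I_f$ for finite $\gamma$, and $J(\gamma)\uparrow I_f$ as $\gamma\to\infty$. So the non-private efficiency bound can be approached uniformly on $\Theta_K$ if and only if $c^2/\log K\to\infty$.

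### 4.2 Location–scale Cauchy

Here $\ell=(2z,\,z^2-1)^\top/(1+z^2)$ and $I_f=I_2/2$. For $\omega>0$ we have $\hat\ell_v(\omega)=(iv_1-v_2)\omega e^{-\omega}$. For $g\in\mathcal H$, Fubini's theorem gives
$$\langle g,\mathcal A\ell_v\rangle=\frac12\mathbb E\Big[g(z)\frac{v_1z-v_2}{1+z^2}\Big]=\frac14\langle g,\ell_v\rangle.$$
Thus $\mathcal A\ell_v=\ell_v/4$, and the optimum has a closed form at every privacy level:
$$J(\gamma)^{-1}=\Big(2+\frac{8\log K}{c^2}\Big)I_2.$$

## 5 Discussion

In the normal model, a better summary reduces the dependence of the ADI variance on the range of scales from $K^4$ to $\log K$. No additive summary fixed in advance does better. The optimal statistics are not themselves estimates of the parameters, so a method such as indirect inference is needed to use them.

Our results have three limitations. First, they do not cover non-additive mechanisms such as objective perturbation, or releases made in several stages. Second, as in WCA, $\Lambda$ is a limit as $n\to\infty$ with the mechanism fixed, and we do not bound the sample size at which it becomes accurate. Third, the pure DP lower bound in Theorem 3 is proved for $\Lambda$, and so only for well-behaved estimators.

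The rates for $3\le p\le7$ and the exact constant under pure DP remain open.

## Appendix A. Proofs and technical details

### A.1 Preliminaries

Write $\mathcal I(\theta)=\sigma^2B^\top\Sigma^{-1}B$. Then
$$v^\top\mathcal Iv=\sup_{a\ne0}\frac{(\sigma a^\top Bv)^2}{a^\top\Sigma a},$$
so adding statistics cannot decrease $\mathcal I$. By Cauchy–Schwarz, $\mathcal I\preceq I_f$. This gives the constant term in the lower bounds of Theorems 3 and 4.

We call a vector of the form $\psi(x)-\psi(x')$ a *difference*. The next lemma is the Hammersley–Chapman–Robbins argument, which Nikolov and Tang (2024) use for a similar purpose.

**Lemma 7 (Whitening).** *If $(\psi,\zeta)$ has GDP or DP level $c$, then $\phi=\Gamma^{-1/2}\psi$ has Euclidean diameter at most $c$. The mechanism $(\phi,N(0,I_p))$ has the same $\Lambda$.*

*Proof.* Let $v$ be a difference and take $n=k^2$. The laws of $\zeta+v/k$ and $\zeta$ then satisfy the privacy condition with parameter $c/k$. Under GDP, Blackwell's theorem bounds their $\chi^2$ divergence by that of the Gaussian pair, $e^{c^2/k^2}-1$. Under pure DP it is at most $(e^{c/k}-1)^2$.

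By Cauchy–Schwarz, $(a^\top v/k)^2\le\chi^2\cdot a^\top\Gamma a$ for every $a$. Letting $k\to\infty$ gives $v^\top\Gamma^{-1}v\le c^2$. Finally, $\Lambda$ depends on the noise only through its covariance, and it is unchanged by invertible linear maps of $s$. ∎

For a bounded operator $T\succeq0$ on $\mathcal H$, define the $2\times2$ matrix $\mathcal F(T)$ by
$$v^\top\mathcal F(T)v=\langle\ell_v,T(I+T)^{-1}\ell_v\rangle=\min_{g\in\mathcal H}\big\{\|\ell_v-g\|^2+\langle g,Tg\rangle\big\}.\tag{2}$$
The minimizer is $(I+T)^{-1}\ell_v$, which has norm at most $\|\ell_v\|$. The second expression shows that $\mathcal F$ is increasing and concave. By definition, $J(\gamma)=\mathcal F(\gamma\mathcal A)$.

For the mechanism $(\phi,N(0,I_p))$, put $S_\theta g=\mathbb E[\phi(m+\sigma z)g(z)]$ and $T_\theta=S_\theta^*S_\theta$. Then $\operatorname{Cov}_\theta\phi=S_\theta S_\theta^*$ and $\sigma Bv=S_\theta\ell_v$. Therefore
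$$\mathcal I(\theta)=\mathcal F(T_\theta).\tag{3}$$

**An identifying pair.** Fix a compact rectangle $\Theta'\subset\mathbb R\times(0,\infty)$ with $\Theta_K$ in its interior. The means of $1\{x\le0\}$ and $1\{x\le1\}$ determine $-m/\sigma$ and $(1-m)/\sigma$. Since $f>0$, their binding function is an injective immersion.

Approximate these indicators pointwise by smooth $[0,1]$-valued functions with compactly supported derivatives. The binding functions converge in $C^1(\Theta')$, because the $\theta$-derivatives of the model densities form a compact subset of $L^1$. Injective immersions of $\Theta'$ form an open set in $C^1$. Hence some smooth pair has a binding function that is an injective immersion. We call it an *identifying pair*.

**Admissibility.** Each mechanism constructed below has Gaussian or Laplace noise and a smooth $\psi$. Its binding function is an injective immersion on some such $\Theta'$. Every $\theta$-derivative of $\psi(m+\sigma z)$ has an envelope on $\Theta'$ with a finite fourth moment. We check that these properties give assumptions (A1–A3, A5–A9) of WCA.

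Use the criterion $\rho_n(\beta)=(1+\|\beta-s\|^2)^{1/2}$. Then (A1), (A2), (A6) and (A7) follow from injectivity, the law of large numbers and the central limit theorem.

For the simulated summaries $s^r$, the processes $\sqrt n(s^r(\theta)-b(\theta))$ are i.i.d. over $r$ and centered, with covariance $\Sigma(\theta)$. By Sobolev embedding, their $C^1(\Theta')$ norms have fourth moments bounded in $n$. Chebyshev's inequality and equicontinuity then give the convergence statements in (A3), (A5), (A8) and (A9).

The requirement that the estimator be an interior point holds with probability tending to one, by consistency. This is all that the proof of WCA uses.

### A.2 Proofs for Section 3.1

*Proof of Theorem 2.* Let $y=\psi(x)+\zeta$. Choose finite-valued functions $y_k$ of $y$ with $\|y_k\|\le\|y\|$ and $y_k\to y$ pointwise. Let $i_k(m,\tau)$ be the Fisher information for $m$ in $y_k$ when $x\sim N(m,\tau)$, where $\tau=\sigma^2$.

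Apply the Cramér–Rao inequality to $a^\top y_k$, let $k\to\infty$ by dominated convergence, and optimize over $a$. This gives
$$\liminf_k i_k(m,\sigma^2)\ \ge\ (B^\top\Sigma^{-1}B)_{11}\ \ge\ 1/\Lambda_{11}.\tag{4}$$

Let $W$ be a standard Brownian motion and take $x=W_{K^2}$. Given $W_t$, the law of $x$ is $N(W_t,K^2-t)$. Let $\pi_j(m,\tau)$ be the cell probabilities of $y_k$. Each is either identically zero, in which case we discard it, or a positive smooth solution of $\partial_\tau\pi_j=\frac12\partial_m^2\pi_j$.

Put $H=-\sum_j\pi_j\log\pi_j$. Since $i_k=\sum_j(\partial_m\pi_j)^2/\pi_j$, Itô's formula shows that
$$H(W_t,K^2-t)+\frac12\int_0^t i_k(W_r,K^2-r)\,dr$$
is a nonnegative local martingale, and hence a supermartingale. Therefore
$$\frac12\,\mathbb E\int_0^{K^2-1}i_k(W_t,K^2-t)\,dt\ \le\ H(0,K^2)-\mathbb EH(W_{K^2-1},1).$$
The right side is the mutual information between $W_{K^2-1}$ and $y_k$. By data processing, it is at most $\operatorname{Cap}(\psi,\zeta)$.

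Let $M=\sup_{\Theta_K}\Lambda_{11}/\sigma^2$. For $t\le K^2$ we have $\mathbb P(|W_t|\le K)>2/3$. Fatou's lemma and (4) now give
$$\operatorname{Cap}(\psi,\zeta)\ \ge\ \frac12\cdot\frac23\int_0^{K^2-1}\frac{dt}{M(K^2-t)}=\frac{2\log K}{3M}.\qquad∎$$

### A.3 Proofs for Section 3.2

*Proof of the lower bound in Theorem 3.* Both functions $\kappa$ increase with $p$, so we may assume there are exactly $p$ statistics. By Theorem 2, it suffices to bound the capacity by $C\kappa$.

Under GDP, use Lemma 7 to pass to $(\phi,N(0,I_p))$. For any input distribution and independent copies $x,x'$,
$$\operatorname{tr}\operatorname{Cov}\phi=\tfrac12\mathbb E\|\phi(x)-\phi(x')\|^2\le c^2/2.$$
The Gaussian maximum entropy bound gives $\operatorname{Cap}\le\frac p2\log(1+c^2/(2p))\le\kappa_{\rm GDP}/2$.

Under pure DP, the release for $n=1$ is $c$-DP. Any two of its output laws have Kullback–Leibler divergence at most $\min(c,c^2/2)$, which also bounds the capacity. This is at most $C\kappa_{\rm DP}$ when $c\le p$.

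Suppose now that $c>p$. On the span of the differences, let $\|\cdot\|_*$ be the gauge of their convex hull. Shifting $\zeta$ by $1/k$ times a difference changes probabilities by a factor of at most $e^{c/k}$. Composing such shifts and passing to a weak limit gives
$$\mathcal L(\zeta+v)\le e^{c\|v\|_*}\mathcal L(\zeta)$$
for every $v$ in the span.

The points $\psi(x)-\psi(0)$ lie in the unit ball of $\|\cdot\|_*$. This ball has an $r$-net $\{v_j\}$ of size at most $(1+2/r)^p$. Every output law is therefore at most $e^{cr}(1+2/r)^p$ times the uniform mixture of the laws $\mathcal L(\psi(0)+v_j+\zeta)$. Taking $r=p/c$ gives
$$\operatorname{Cap}\le p+p\log(1+2c/p)\le4p\log(1+c/p).$$
Together with $\operatorname{Cap}\le c^2/2$, this proves the claim. ∎

For the upper bound we use Bohr's (1935) inequality. It states that $\|q\|_\infty\le\frac{\pi}{2\omega}\|q'\|_\infty$ for every real trigonometric polynomial $q$ whose frequencies all have modulus at least $\omega$. Let $z\sim N(0,1)$, and let $g=1$ or $g=\ell_v$ with $\|v\|=1$. Three integrations by parts give, for such $q$,
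$$|\mathbb E[q(m+\sigma z)g(z)]|\le C\|q\|_\infty(\sigma\omega)^{-3}.\tag{5}$$
The same bound holds for vector-valued $q$, by testing against unit vectors.

**Lemma 8.** *If $Q$ is a sufficiently large absolute constant, the function (1) satisfies $\|\Psi\|\le2$. If also $\sigma\omega_k\in[Q^{-1/2},1]$ for some $k\le N$, then in the normal model, for every $m\in\mathbb R$ and unit vector $v$,*
$$\big\|\mathbb E[\Psi(m+\sigma z)\ell_v(z)]\big\|\ge\frac{a_k}{2Q},\qquad \operatorname{tr}\operatorname{Cov}_\theta\Psi\le\frac{Ca_k^2}{h}.$$

*Proof.* In this proof $C$ does not depend on $Q\ge5$. Let $P_j(x)$ be the product of the first $j$ matrices in (1), with $P_0=I$.

The matrix $X(y)$ is antisymmetric with norm one, so the singular values of $I+aX(y)$ lie in $[1,\sqrt{1+a^2}]$. Since $\sum_ja_j^2\le1$, the singular values of every $P_j$ lie in $[1,2]$. In particular $\|\Psi\|\le2$. Also $\|X'\|=1$, and $a_j\le2^{k-j}a_k$ for $j<k$. Hence
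$$\|P_{k-1}'\|\le2\sum_{j<k}a_j\omega_j\le Ca_k\omega_k/Q.$$

Put $D_j(x)=a_jP_{j-1}(x)X(\omega_jx)e_3$, so that $P_je_3=P_{j-1}e_3+D_j$. Then $\|D_j\|\le2a_j$, and the frequencies of $D_j$ have modulus in $[\frac34\omega_j,\frac54\omega_j]$. With $y=\sigma\omega_k$ and $x=m+\sigma z$,
$$\Psi(x)=P_{k-1}(m)e_3+a_kP_{k-1}(m)X(\omega_kx)e_3+r(x)+\sum_{j>k}D_j(x),\tag{6}$$
where the derivative bound gives $\|r(x)\|\le Ca_ky|z|/Q$.

Multiply (6) by $\ell_v$ and take expectations. The four terms contribute as follows.

- The first term contributes zero.
- We have $X(\omega_kx)e_3=(\cos\omega_kx,\sin\omega_kx,0)^\top$ and $|\hat\ell_v(y)|\ge y^2e^{-1/2}$. So the second term contributes a vector of norm at least $0.6\,a_ky^2$.
- The third term contributes at most $Ca_ky/Q\le Ca_ky^2Q^{-1/2}$.
- By (5), the sum contributes at most $Ca_k\sum_{j>k}(yQ^{j-k})^{-3}\le Ca_kQ^{-3/2}\le Ca_ky^2Q^{-1/2}$.

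For large $Q$, the total has norm at least $a_ky^2/2\ge a_k/(2Q)$.

For the covariance, the second and third terms of (6) have second moments at most $Ca_k^2$. The diagonal terms of $\mathbb E\|\sum_{j>k}D_j\|^2$ total at most $4\sum_{j>k}a_j^2\le4a_k^2/h$. For $k<i<j$, the frequencies of $D_i^\top D_j$ have modulus at least $\omega_j/2$. By (5), the cross terms total at most
$$Ca_k^2\sum_{j>k}(j-k)(yQ^{j-k})^{-3}\le Ca_k^2.\qquad∎$$

*Proof of the upper bound in Theorem 3.* Fix $Q$ as in Lemma 8. Let $L$ be a positive integer with $6L+2\le p$ and $L\le\lceil\log K\rceil$. Put $N=\lceil(\log K)/L\rceil$, so that $N\le4(\log K)/L$.

For each $l=0,\dots,L-1$, take two copies of (1), with $\omega_1=Q^{lN}/K$ and $\omega_1=Q^{lN+1/2}/K$. Every $\sigma\in[1,K]$ satisfies the hypothesis of Lemma 8 for one of these $2L$ functions and some $k$. Let $\psi$ consist of all of them together with an identifying pair. Then $\Delta_2\le6\sqrt L$ and $\Delta_1\le16L$.

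Add Gaussian or Laplace noise at level $c$. Its covariance is at most $Cc_L^{-2}I$, where $c_L=c/\sqrt L$ under GDP and $c_L=c/L$ under pure DP. Keeping only the three coordinates to which Lemma 8 applies gives
$$\frac{\operatorname{tr}\Lambda}{\sigma^2}\le C\,\frac{a_k^2/h+c_L^{-2}}{a_k^2}\le\frac Ch\Big(1+\frac{e^{hN}}{c_L^2}\Big).$$
Choose $h=\min\{1,\log(2+c_L^2)/N\}$. Treating $c_L\le1$ and $c_L>1$ separately, we obtain
$$\frac{\operatorname{tr}\Lambda}{\sigma^2}\le C\Big(1+\frac{\log K}{L\log(1+c_L^2)}\Big).\tag{7}$$
It remains to choose $L$. Let $L_p=\lfloor(p-2)/6\rfloor$, which lies in $[p/13,p]$.

Under GDP, take $L=\min\{L_p,\lceil\log K\rceil\}$. If $L=L_p$, the denominator in (7) is at least $\kappa_{\rm GDP}/13$. Otherwise, the inequality $1/\log(1+t)\le1+1/t$ bounds (7) by $C(1+\log K/c^2)$, and $c^2\ge\kappa_{\rm GDP}$.

Under pure DP, take $L=\min\{L_p,\lceil\log K\rceil,\lceil c\rceil\}$. If $c\le1$, then $L=1$ and the denominator is at least $c^2/2$. If $c>1$, then $c/L\ge1/2$, so the denominator is at least $\frac L2\log(1+c/L)$. There are three cases.

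- If $L=L_p$, this is at least $\kappa_{\rm DP}/26$.
- If $L=\lceil c\rceil$, it is at least $c/5\ge\kappa_{\rm DP}/5$.
- If $L=\lceil\log K\rceil$, it is at least $(\log K)/5$, and (7) is bounded by a constant.

Each case gives the stated bound. ∎

### A.4 Proofs for Section 3.3

*Proof of Theorem 4.*

**(1) The upper bound.** Take $\psi(x)=(\cos(x/K),\sin(x/K))$, with noise covariance $\lambda I_2$ where $\lambda\le C/c^2$. Put $y=\sigma/K$. In complex notation $b=e^{-y^2/2+im/K}$, which is an injective immersion for $|m|<\pi K$. After rotating by $-m/K$,
$$\frac{\operatorname{tr}\Lambda}{\sigma^2}=e^{y^2}\Big(\frac{\operatorname{Var}\sin(yz)+\lambda}{y^2}+\frac{\operatorname{Var}\cos(yz)+\lambda}{y^4}\Big).$$
The two variances are at most $y^2$ and $y^4$, and $1/K\le y\le1$. This gives the upper bound.

**(2) Reduction to the heat equation.** By Lemma 7, we may assume that $\psi$ has diameter at most one, that $\psi(0)=0$, and that $\Gamma=c^{-2}I_2$. Let $\delta$ be the minimum over $\Theta_K$ of the smallest singular value of $\sigma B$. Then $\sup\operatorname{tr}\Lambda/\sigma^2\ge(c\delta)^{-2}$. It suffices to show that $\delta\le C\log^2K/K^2$, so we may assume that $\delta\ge K^{-2}$.

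Use $t=\sigma^2$ as the second coordinate and denote derivatives by subscripts. Then $b_t=\frac12b_{mm}$ and $\sigma B=(\sqrt t\,b_m,\ t\,b_{mm})$. For a unit vector $e$, let $u=e^\top b_m$. Because $B$ is square,
$$tu^2+t^2u_m^2=\|\sigma B^\top e\|^2\ge\delta^2\quad\text{on }[-K,K]\times[1,K^2].\tag{8}$$
Also $|u|\le1$ and $|u_{mm}|\le3$ for all $m\in\mathbb R$ and $t\ge1$.

Put $\eta=K^{-4}$. At a zero $(\xi,t)$ of $u$ in the rectangle, (8) gives $|u_m|\ge\eta$. By Taylor's theorem,
$$|u(\xi+w,t)|\ge\eta|w|/2\quad\text{for }|w|\le\eta/3.\tag{9}$$

**(3) The function $u(\cdot,1)$ has at most $C\log K$ zeros in $(-K/2,K/2)$.** We follow the zeros in time, as in Sturm's theory (see Angenent, 1988).

Let the zeros be $\xi_0<\dots<\xi_M$, with $M\ge1$. By the implicit function theorem, they extend to smooth curves $\xi_j(t)$ of bounded speed until one of them reaches $\pm K$ or $t=K^2$. By (9), the curves do not meet.

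Between $\xi_0(t)$ and $\xi_M(t)$, the maximum principle gives
$$|u(m,t)|\le\mathbb P\big(|m+\sqrt{t-1}\,z|\le K/2\big).$$
Suppose an outer curve reaches $\pm K$ at time $t$. Evaluate this bound at distance $\eta/3$ inside that curve. By (9),
$$\frac{\eta^2}{6}\le\exp\Big(-\frac{K^2}{18(t-1)}\Big).$$
Hence all the curves stay in $(-K,K)$ for $1\le t\le1+\tau$, where $\tau=K^2/(200\log K)$.

Let $d_j=\xi_j-\xi_{j-1}$ and $E_j(t)=\int_{\xi_{j-1}}^{\xi_j}u^2\,dm$. Since $u$ vanishes at both endpoints, integration by parts and Wirtinger's inequality give
$$E_j'=-\int_{\xi_{j-1}}^{\xi_j}u_m^2\,dm\le-\pi^2E_j/d_j^2.$$
Since $\sum_jd_j\le2K$, we have $\sum_jd_j^{-2}\ge M^3/(4K^2)$. Moreover $E_j(1)\le K$, and (9) gives $E_j(1+\tau)\ge\eta^5/324$. Integrating $\sum_j(\log E_j)'$ therefore yields
$$\frac{\pi^2M^3\tau}{4K^2}\le M\log(324K^{21}).$$
Thus $M\le C\log K$.

**(4) Conclusion.** On $(-K/2,K/2)$, write $b_m(\cdot,1)=r(\cos\vartheta,\sin\vartheta)$ with $r>0$. At each point, apply (8) with $e$ normal to $b_m$. This gives $r|\vartheta'|\ge\delta$, so $\vartheta$ is monotone.

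By step (3), each coordinate of $b_m(\cdot,1)$ has at most $C\log K$ zeros. Since $\vartheta$ is monotone, this gives $\int|\vartheta'|\le C\log K$. Each coordinate of $b$ has oscillation at most one and at most $C\log K$ monotone pieces, so also $\int r\le C\log K$. By Cauchy–Schwarz,
$$K\sqrt\delta\le\int_{-K/2}^{K/2}\sqrt{r|\vartheta'|}\,dm\le C\log K.\qquad∎$$

### A.5 Proofs for Section 3.4

Under (F), $f'$ is integrable, so $f$ is bounded. For $g\in\mathcal H$ with $\|g\|\le1$ and $r\ge1$, Plancherel's theorem and Cauchy–Schwarz give
$$\int_r^\infty|\hat g|^2\frac{d\omega}\omega\le\frac{\pi\|f\|_\infty}{r},\qquad \int_0^{1/r}|\hat g|^2\frac{d\omega}\omega\le\int_0^{1/r}\mathbb E\min(4,\omega^2z^2)\frac{d\omega}\omega.\tag{10}$$
The last integral is finite by the logarithmic moment condition. Both bounds tend to zero as $r\to\infty$.

Taking $r=1$ shows that $\mathcal A$ is bounded. It is injective because $\hat g=0$ implies $gf=0$. By the spectral theorem, $J(\gamma)\succ0$ and $J(\gamma)\uparrow I_f$.

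**Lemma 9.** *As $\eta\to0$, the following hold uniformly over $\gamma>0$ and bounded $T\succeq0$.*

1. *If $T\preceq\gamma(\mathcal A+\eta I)$, then $\mathcal F(T)\preceq(1+o(1))J(\gamma)$.*
2. *If $T\succeq\gamma(\mathcal A-\eta I)$, then $\mathcal F(T)\succeq(1-o(1))J(\gamma)$.*

*Proof.* Let $\gamma_1=\eta^{-1/2}\ge1$, and first suppose $\gamma\le\gamma_1$. The minimizers in (2) have norm at most $\|\ell_v\|$. So both comparisons with $J(\gamma)$ hold with additive error $\gamma\eta I_f$. By concavity,
$$J(\gamma)\succeq(\gamma/\gamma_1)J(\gamma_1)\succeq\gamma\sqrt\eta\,J(1).$$
The relative error is therefore $O(\sqrt\eta)$.

Now suppose $\gamma>\gamma_1$. Then $J(\gamma_1)\preceq J(\gamma)\preceq I_f$, and $J(\gamma_1)\to I_f$. Part 1 follows from $\mathcal F(T)\preceq I_f$. Part 2 follows from $\mathcal F(T)\succeq\mathcal F(\gamma_1T/\gamma)$ and the first case. ∎

*Proof of Theorem 5.*

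**(1) The lower bound.** By Lemma 7, consider $(\phi,N(0,I_p))$, where $\phi$ has diameter at most $c$. Put $L_0=\log(K/\log^2K)$ and $K'=K+K/\log K$. Let $\Pi$ be the distribution on $\Theta_K$ under which $m$ and $\log\sigma$ are independent and uniform on $[-K,K]$ and $[0,L_0]$.

Subtract from $\phi$ its average over $[-K',K']$, which does not change $S_\theta$. Then $\|\phi\|\le c$ everywhere and $\int_{-K'}^{K'}\|\phi\|^2\le K'c^2$. Split $\phi=\phi_0+\phi_1$ with $\phi_0=\phi1_{[-K',K']}$, and split $S_\theta=S_\theta^0+S_\theta^1$ accordingly.

Plancherel's theorem in $m$, followed by integration in $\sigma$, gives Calderón's identity
$$\int_0^\infty\!\!\int_{\mathbb R}\|S_\theta^0g\|^2\,dm\,\frac{d\sigma}\sigma=2\langle g,\mathcal Ag\rangle\int\|\phi_0\|^2.$$
Consequently
$$\int\|S_\theta^0g\|^2\,d\Pi\le\frac{K'}K\cdot\frac{c^2}{L_0}\langle g,\mathcal Ag\rangle.$$
By Cauchy–Schwarz, $\|S_\theta^1g\|^2\le c^2\|g\|^2\,\mathbb P(\sigma|z|>K/\log K)$ for $|m|\le K$. Therefore
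$$\int\|S_\theta^1g\|^2\,d\Pi\le\frac{c^2\|g\|^2}{L_0}\int_{\log K}^\infty\mathbb P(|z|>r)\frac{dr}r=o(\gamma)\|g\|^2.$$

Since $\mathcal A$ is bounded, Minkowski's inequality gives $\int T_\theta\,d\Pi\preceq\gamma(\mathcal A+\eta_KI)$. Here $\eta_K\to0$ depends only on $f$ and $K$. By (3), the concavity of $\mathcal F$ and Lemma 9,
$$\int\mathcal I\,d\Pi\preceq(1+o(1))J(\gamma).$$
Matrix inversion is convex, so $\int\sigma^{-2}\Lambda\,d\Pi\succeq(1-o(1))J(\gamma)^{-1}$. Taking the trace against $\Omega$ proves part 1.

**(2) Choice of frequencies.** Let $N=\lfloor(p_K-2)/2\rfloor$ and $L_1=\log(K\log^2K)$. Divide $[1/(K\log K),\log K]$ into $N$ cells of logarithmic length $L_1/N$, which tends to zero. Draw $\omega_j$ log-uniformly from the $j$th cell, independently. Put $D(t)=N^{-1}\sum_j\cos(\omega_jt)$.

For $0<a<a'$ we have $\int_a^{a'}\cos(w)\,dw/w\ge-2$. Indeed, the integrand is positive below $\pi/2$, and the second mean value theorem bounds the remaining part by $4/\pi$. Hence $\mathbb ED(t)\ge-2/L_1$ for all $t$.

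The function $D$ is $(\log K)$-Lipschitz. Take a grid of mesh $1/K$ in $[-4K^2,4K^2]$, with at most $9K^3$ points. Hoeffding's inequality and a union bound show that, with probability at least $1-9/K$,
$$D(t)\ge-\rho_K\quad\text{for }|t|\le4K^2,\qquad \rho_K=\frac2{L_1}+\sqrt{\frac{8\log K}N}+\frac{\log K}K\to0.$$
Fix frequencies with this property.

**(3) The mechanism.** Let $\chi$ be smooth with compactly supported derivative, with $|\chi|\le2K^2$ and $\chi(x)=x$ on $[-K^2,K^2]$. Define
$$\phi(x)=\frac{(1-\rho_K)c}{\sqrt{2N}}\big(\cos(\omega_j\chi(x)),\ \sin(\omega_j\chi(x))\big)_{j\le N}.$$
Its squared diameter is at most $c^2(1-\rho_K)^2(1+\rho_K)<c^2$. Append a multiple of an identifying pair, small enough to keep the diameter at most $c$, and add standard Gaussian noise. The resulting mechanism is admissible and has GDP level $c$.

**(4) Its information.** We may ignore the identifying pair. Let $\|g\|\le1$ and $\theta\in\Theta_K$. The modulus of $\mathbb E[g(z)e^{i\omega_j\chi(m+\sigma z)}]$ differs from $|\hat g(\sigma\omega_j)|$ by at most $2\,\mathbb P(|z|>K-1)^{1/2}$, which tends to zero.

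The functions $\hat g$ are uniformly bounded and equicontinuous, since
$$|\hat g(\omega)-\hat g(\omega')|^2\le\mathbb E|e^{i(\omega-\omega')z}-1|^2.$$
After multiplication by $\sigma$, the cells cover $[1/\log K,\log K]$.

Fix $r>1$ and keep only the terms with $\sigma\omega_j\in[1/r,r]$. They form a Riemann sum in $\log\omega$, so uniformly in $g$ and $\theta$,
$$\frac{\langle g,T_\theta g\rangle}{\gamma}\ge\frac12\int_{1/r}^r|\hat g(\omega)|^2\frac{d\omega}\omega-o(1).$$
Letting $r\to\infty$ and using (10) gives $T_\theta\succeq\gamma(\mathcal A-o(1)I)$, uniformly in $\theta$ and $c$. Equation (3) and Lemma 9 complete the proof. ∎

### A.6 Proofs for Section 3.5

*Proof of Proposition 6.* Let $\mathcal S$ be the span of the differences. For a difference $w$ and $q\in C_c^\infty(\mathbb R^p)$, the $\chi^2$ bound in Lemma 7 gives
$$|\mathbb E\,\partial_wq(\zeta)|\le c\,(\operatorname{Var}q(\zeta))^{1/2}.$$
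By the Riesz representation theorem, each $w\in\mathcal S$ has a centered score $\varrho_w\in L^2(\mathcal L(\zeta))$ with $\mathbb E\,\partial_wq(\zeta)=\mathbb E[q(\zeta)\varrho_w(\zeta)]$. The score is linear in $w$.

The map $\phi(x)=\varrho_{\psi(x)-\psi(0)}$ takes values in a Euclidean space of dimension at most $p$, and it has diameter at most $c$. The second mechanism is $(\phi,N(0,I))$.

Under $\theta+h/\sqrt n$, we have $\sqrt n(s-b(\theta))=Z_n+\zeta$. Here $Z_n\in\mathcal S$ converges weakly to $Bh+Z$, where $Z\sim N(0,\operatorname{Cov}_\theta\psi)$. The score identity makes $w\mapsto\mathcal L(w+\zeta)$ Lipschitz in total variation on $\mathcal S$. Hence $Z_n+\zeta$ converges in total variation to $Y=Bh+Z+\zeta$.

The columns of $B$ lie in the range of $\operatorname{Cov}_\theta\psi$. The limit experiment is thus a randomization of a Gaussian shift, so it is dominated and differentiable in quadratic mean. By the asymptotic representation theorem (van der Vaart, 1998, Theorem 9.3), the limit laws of a regular estimator are those of a randomized estimator of $h$ based on $Y$. Its error distribution does not depend on $h$, so the Cramér–Rao bound applies whenever its covariance is finite.

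It remains to bound the Fisher information in $Y$, for which we use the argument of Stam (1959). For $h=\sigma v$ and $g\in\mathcal H$, write $Bh=w_1+w_2$ with
$$w_1=\mathbb E[\psi(m+\sigma z)(\ell_v-g)(z)],\qquad w_2=\mathbb E[\psi(m+\sigma z)g(z)].$$
The score of $Y$ in direction $h$ is the conditional expectation, given $Y$, of
$$w_1^\top(\operatorname{Cov}_\theta\psi)^{+}Z+\varrho_{w_2}(\zeta).$$
The two terms are independent. Their variances are at most $\|\ell_v-g\|^2$ and $\|\mathbb E[\phi(m+\sigma z)g(z)]\|^2$, respectively. Minimizing over $g$ and using (2) and (3) bounds the Fisher information by $\Lambda'(\theta)^{-1}$. ∎
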